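\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{The Last Spatial Degree of Freedom\\ of Line-of-Sight MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Desgroseilliers, L\'ev\^eque and Preissmann model a line-of-sight link between two clusters of $n$ nodes by the matrix $G=(e^{-2\pi i m y_jz_k})$, where the $y_j,z_k$ are independent and uniform on $[0,1]$, and bound its degrees of freedom by $\min(n,m)$ up to a logarithmic factor. We determine the strength of the last of the $n$ modes when $m=n^\delta$, $\delta>1$. With high probability, the smallest eigenvalue of $GG^*$ is $n^{o(1)}\min(1/n,m^4/n^7)$. For $1<\delta<3/2$ it is thus far below its value under i.i.d.\ fading, and we find its limit law, which is built from two Poisson processes and a ratio of Gaussian matrices. For $\delta>3/2$ the i.i.d.\ law is recovered. The exact channel behaves like $G$ when the clusters are sufficiently far apart, but in an explicit range of geometries $G$ underestimates its weakest mode by a power of $n$.
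\end{abstract}

\section{Introduction}
This paper is about the weakest eigenmode of a multiple-input multiple-output (MIMO) link between two clusters of $n$ randomly placed nodes. The channel coefficients are
\begin{equation}\label{eq:los}
h_{jk}=\frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}},
\end{equation}
where $\lambda$ is the wavelength and $r_{jk}$ the distance from transmitter $k$ to receiver $j$.

Geometry limits the number of streams that such a link carries \cite{FMM}. For clusters of area $A$ at distance $d\ge\sqrt A$, the relevant parameter is $m=A/\lambda d$, and $\min(n,m)$ streams are achievable up to logarithmic factors \cite{LC,OLT}. Desgroseilliers, L\'ev\^eque and Preissmann \cite{DLP} proposed to replace \eqref{eq:los} by
\begin{equation}\label{eq:G}
g_{jk}=g(y_j,z_k)=e^{-2\pi i m y_jz_k},
\end{equation}
where $y_j,z_k$ are the normalized transverse coordinates of the nodes. They proved a matching upper bound for this matrix $G$ when $m\gg\sqrt n$. The largest singular value was studied subsequently \cite{DLP2,HL}.

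These results suggest that geometry stops mattering once $m\gg n$. However, they count modes only up to a factor, whereas using all $n$ streams requires a lower bound on the smallest eigenvalue $\lambda_n$. Under i.i.d.\ Gaussian fading, $n\lambda_n$ is exponentially distributed \cite{Ed}. We find the best possible bound for $G$: if $m=n^\delta$, then in probability $\lambda_n(GG^*)$ has order
\begin{equation}\label{eq:summary}
\begin{cases}
m^4/n^7, &\text{when}\quad 1<\delta<3/2,\\
1/n, &\text{when}\quad \delta>3/2,
\end{cases}
\end{equation}
and we obtain the limit law in both cases. Hence the i.i.d.\ behavior of the last mode sets in at $m=n^{3/2}$, well after the number of degrees of freedom has saturated.

The reason is as follows. The two closest receivers are about $n^{-2}$ apart, so their rows differ by a relative amount $m/n^2$. The same is true of the two closest transmitters. These two defects multiply, and amplify one entry of the inverse from $n^{-1/2}$ to $n^{-1/2}(n^2/m)^2$. Most of the work consists in showing that nothing worse happens, although $G$ depends on only $2n$ random variables.

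We know of no earlier polynomial lower bound on $\lambda_n(GG^*)$ in this range. Tao and Vu \cite{TV} proved the universality of the exponential law for independent entries, and we use their idea of sampling the inverse. Independent entries with a deterministic preconditioner are treated in \cite{Hag}. For dependent entries, a local law is available when quadratic forms concentrate at the Gaussian rate \cite{MM}; here their variance can be larger by a factor $n^2/m$. Square random Vandermonde matrices, which correspond to $m=n$, have a superpolynomially small least singular value \cite{TW}.

\section{The last degree of freedom}\label{sec:main}
We keep the geometry of \cite{DLP}:
$$
r_{jk}=\sqrt{(d+\sqrt A\,(x_j+w_k))^2+A\,(y_j-z_k)^2},
$$
with $x_j,y_j,w_k,z_k$ independent and uniform on $[0,1]$. We work under \emph{two assumptions}.

\smallskip
1) $\lambda$ is fixed and $A,d$ are powers of $n$, such that
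$$
m=n^{\delta+o(1)},\qquad \nu:=\sqrt A/d=n^{-\sigma+o(1)},
$$
with $\delta>1$ and $\sigma>0$. Every such pair $(\delta,\sigma)$ can occur.

2) The power per node is $P=(d+\sqrt A)^2/n$, so that $\sqrt{nP}\,H$ has entries of modulus close to $1$.

\smallskip
The condition $\delta>1$ is natural. If $\delta<1$, Taylor's formula puts $G$ within $n(2\pi m)^{n-1}/(n-1)!$ of a singular matrix, so $\lambda_n(GG^*)\le e^{-n}$. In our regime, the earlier results read as follows.

\begin{thm}[\cite{OLT,DLP}]
There are $K_1,K_2>0$ such that, with high probability (w.h.p.),
$$
\log\det(I+PHH^*)\ge K_1n,\quad \log\det(I+GG^*)\le K_2\,n\log n.
$$
\end{thm}

To describe the new limit law, let $\Gamma_\ell,\Gamma'_\ell$ be independent $\ell\times\ell$ Ginibre matrices, i.e.\ matrices with i.i.d.\ standard complex Gaussian entries. Every $\ell\times\ell$ submatrix of $\Gamma_s\Gamma_s'^{-1}$ has the law of $\Gamma_\ell\Gamma_\ell'^{-1}$. Indeed, any $\ell$ columns of $\Gamma_s'^{-1}$ can be written $N\Xi^{-1}$, where $N$ is an orthonormal basis of the null space of the other $s-\ell$ rows and $\Xi$ is Ginibre. So there is an infinite array $(Z_{ab})$ whose corners have these laws. Let $\tau_1<\tau_2<\cdots$ and $\tau_1'<\tau_2'<\cdots$ be Poisson processes of rate one on $(0,\infty)$, independent of each other and of $Z$, and set
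$$
W=\lim_{\ell\to\infty}W_\ell,\qquad W_\ell=\bigg\|\Big(\frac{Z_{ab}}{\tau_a\tau'_b}\Big)_{a,b\le\ell}\bigg\|.
$$
The sequence $W_\ell$ is nondecreasing.

\begin{thm}\label{thm:G}
Under assumption 1), let $\lambda_n=\lambda_n(GG^*)$.

(a) If $1<\delta<3/2$, then $0<W<\infty$ almost surely and
$$
\frac{n^7}{m^4}\,\lambda_n\ \longrightarrow\ \frac{\pi^4}{36\,W^2}\quad\text{in law}.
$$

(b) If $\delta=3/2$, then $\lambda_n=n^{-1+o(1)}$ w.h.p.

(c) If $\delta>3/2$, then $\PP(n\lambda_n>t)\to e^{-t}$ for all $t\ge0$.
\end{thm}

For the exact channel, the outcome also depends on $\sigma$.

\begin{thm}\label{thm:H}
Under assumptions 1) and 2), the following hold.

(a) If $\sigma\ge\delta+5/2$, then Theorem \ref{thm:G} remains true with $nPHH^*$ in place of $GG^*$.

(b) If $\max(\delta,2\delta-\sigma)>2$, then $\PP(n\lambda_n(nPHH^*)>t)\to e^{-t}$ for all $t\ge0$.

In particular, if $1+\sigma/2<\delta<3/2$, then w.h.p.
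$$
\lambda_n(nPHH^*)/\lambda_n(GG^*)=n^{6-4\delta+o(1)}.
$$
\end{thm}

Theorem \ref{thm:H} is proved in Section \ref{sec:discuss}. We now turn to the proof of Theorem \ref{thm:G}.

\smallskip
\emph{Notation and quoted results.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ do not depend on $n$ and may change from line to line. We write $a\prec b$ if, for every $\varepsilon>0$, $a\le n^\varepsilon b$ for large $n$ (w.h.p.\ if the quantities are random). An event is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. We use four known facts.

(F1) \cite{Tr} For independent positive semidefinite matrices $B_l$ of size $D\ge2$,
$$
\EE\Big\|\sum B_l\Big\|\le C\Big\|\sum\EE B_l\Big\|+C\log D\ \EE\max_l\|B_l\|.
$$

(F2) \cite[Thm.~2]{GMPT}, in dual form. Let $2\le p<\infty$, let $p'$ be the conjugate exponent, and let $E_1,\dots,E_n$ be i.i.d.\ in $L^p$ with $\|E_k\|_p\le C$. Then
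\begin{multline*}
\EE\sup_{\|a\|=1}\Big\|\sum a_kE_k\Big\|_p^2\\
\le C_p\Big(\log n+n\sup_{\|\phi\|_{p'}\le1}\EE|\langle E_1,\phi\rangle|^2\Big).
\end{multline*}

(F3) By the Tur\'an--Nazarov inequality \cite{Naz}, every linear combination $F$ of at most $K$ exponentials with real frequencies satisfies $|F(y)|\le C_K(1+|y|)^K\|F\|_{L^2[1/4,3/4]}$ on $\mathbb R$.

(F4) \cite{Ed} $s/\|\Gamma_s^{-1}\|^2$ is exponential with mean one, for all $s$.

\smallskip
\emph{Null spaces of independent rows.} Call a random vector $X\in\CC^n$ \emph{admissible} if $\EE XX^*=I$, $\|X\|^2\le Cn$, $X$ gives no mass to any hyperplane, and for a fixed $\kappa\in(0,1]$,
\begin{gather}
\EE|a^*X|^{2+2\kappa}\prec1,\label{eq:A1}\\
\Var(X^*BX)+\EE|X^TBX|^2\prec n^{1-\kappa}\|B\|_F^2,\label{eq:A2}
\end{gather}
uniformly in unit vectors $a$ and matrices $B$. Let $X_1,\dots,X_n$ be independent copies of $X$. Let $V_s=\{X_j:j>s\}^\perp$, which has dimension $s$, and let $\Pi_s$ be the projection onto $V_s$.

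A \emph{probe} is a random $n\times r$ matrix $Y$, with $r$ fixed, which is independent of the $X_j$ and satisfies
$$
\|Y\|^2\le Cn,\quad \EE YY^*\le CI,\quad \EE\|Y^*Y/n-I_r\|\le n^{-c}.
$$
By \eqref{eq:A2}, an independent copy of $X$ is a probe. View $\xi=\Pi_sY$ as a vector of $V_s\otimes\CC^r$, let $\xi_0$ be a standard complex Gaussian vector of that space, and put
$$
T_p(s)=\EE_Y(\xi\xi^*)^{\otimes p}-\EE_{\xi_0}(\xi_0\xi_0^*)^{\otimes p}.
$$
The next result says that $V_s$ acts like a uniformly random subspace. For such subspaces, part (b) is the classical Gaussian behavior of typical projections \cite{DF}.

\begin{prop}\label{prop:null}
Let $X$ be admissible and fix an integer $p\ge1$.

(a) For fixed $s$, $\EE(n\|\Pi_sa\|^2)^p\le C$ for all unit vectors $a$.

(b) For each probe there is $c_p>0$ such that, for large $n$, $\EE\|T_p(s)\|_F^2\le n^{-c_p}$ for all $s\le n^{c_p}$.
\end{prop}

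\begin{proof}
Fix $\varepsilon>0$. In Steps 1--4 we take $s\ge n^\varepsilon$; the exponents $c$ do not depend on $\varepsilon$.

\emph{Step 1: good subspaces.} Let $V$ have dimension $s$ and projection $\Pi$. Let $\Lambda(V)$ be the least constant such that $\Var(X^*\Pi B\Pi X)$ and $\EE|(\Pi X)^TB\Pi X|^2$ are at most $\Lambda(V)\|B\|_F^2$ for all $B$. Call $V$ \emph{good} if
\begin{equation}\label{eq:good}
\Lambda(V)\le s^{1-\kappa/2},\qquad \PP(\|\Pi X\|^2>s^{1+\kappa/8})\le n^{-2}.
\end{equation}
Let $V$ be good and let $a\in V$ be a unit vector. The second condition and \eqref{eq:A1} give
\begin{equation}\label{eq:four}
\EE|a^*X|^4\le s^{(1+\kappa/8)(1-\kappa)}\EE|a^*X|^{2+2\kappa}+C\le s^{1-3\kappa/4}.
\end{equation}
Put $u=\Pi X/\|\Pi X\|$, and let $\chi$ be the indicator of the event $|\,\|\Pi X\|^2/s-1|\le s^{-\kappa/8}$. Chebyshev's inequality gives $\PP(\chi=0)\le s^{-\kappa/4}$. By H\"older's inequality and \eqref{eq:A1}, $\EE(1-\chi)|a^*X|^2\prec s^{-\kappa^2/8}$. Therefore
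\begin{equation}\label{eq:drift}
\EE\chi|a^*u|^2\ge\frac{1-Cs^{-c}}s,\qquad \EE\chi|a^*u|^4\le Cs^{-1-c}.
\end{equation}

The space $V_{s-1}$ is obtained from $V_s$ by removing such a direction $u$. Since $(1-t)^p\le1-pt+p^2t^2$ on $[0,1]$, we have, for good $V_s$ and any unit $a\in\CC^n$,
\begin{equation}\label{eq:onestep}
\EE\big[\|\Pi_{s-1}a\|^{2p}\mid V_s\big]\le\Big(1-\frac ps+\frac C{s^{1+c}}\Big)\|\Pi_sa\|^{2p}.
\end{equation}
Let $\mathcal G_s$ be the event that $V_t$ is good for all $t>s$. Iterating,
\begin{equation}\label{eq:deloc}
\EE\,1_{\mathcal G_s}\big(n\|\Pi_sa\|^2/s\big)^p\le1+Cs^{-c}.
\end{equation}

\emph{Step 2: all the $V_s$ are good.} Apply \eqref{eq:deloc} with large $p$ to the direction of an independent copy of $X$. By Markov's inequality, the event that $\mathcal G_s$ holds and $V_s$ violates the second condition of \eqref{eq:good} is negligible.

For the first condition we use a trace exponential, as in \cite{AW}. For a square-integrable function $\phi$ of $X$, let $B_\phi$ be either $\Pi_s\EE[\phi\,(XX^*-I)]\Pi_s$ or $\Pi_s\EE[\phi\,XX^T]\Pi_s^T$. In each case $\phi\mapsto\|B_\phi\|_F^2$ is a positive semidefinite form $Q_s$, carried by a fixed space of dimension at most $n^2$. By duality, $\Lambda(V_s)$ is the larger of the two norms $\|Q_s\|$.

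Removing $u$ gives $Q_{s-1}\le Q_s-D$, where $D$ is the form $\chi\|u^*B_\phi\|^2$. If $V_s$ is good, then $\|D\|\le s^{1-3\kappa/4}$ by \eqref{eq:four} and Cauchy--Schwarz, and $\EE[D\mid V_s]\ge(1-o(1))Q_s/s$ by \eqref{eq:drift}. Put $\alpha=1-5\kappa/8$ and $\theta_s=s^{-\alpha}$. Since $\theta_{s-1}\|D\|=o(1)$,
$$
\EE[e^{-\theta_{s-1}D}\mid V_s]\le I-(1-o(1))\,\theta_{s-1}Q_s/s.
$$
As $\alpha<1$, we have $\theta_{s-1}(1-(1-o(1))/s)\le\theta_s$. The Golden--Thompson inequality then yields
$$
\EE[\tr e^{\theta_{s-1}Q_{s-1}}\mid V_s]\le\tr e^{\theta_sQ_s}.
$$
By \eqref{eq:A2}, $\tr e^{\theta_nQ_n}\le en^2$. Hence
$$
\PP(\mathcal G_s,\ \|Q_s\|>s^{1-\kappa/2})\le en^2\exp(-s^{\kappa/8}).
$$
So all $V_s$ with $s\ge n^\varepsilon$ are good outside a negligible event, and the indicator in \eqref{eq:deloc} can be dropped.

\emph{Step 3: norms of a probe.} Let $q=Y^*\Pi_sY/s$. By \eqref{eq:deloc}, all moments of $\|q\|$ are bounded, and $\EE(v^*qv)^2\le1+Cs^{-c}$ for unit $v\in\CC^r$. Let $B=\EE\,Yvv^*Y^*\le C_0I$. Applying \eqref{eq:deloc} with $p=1$ to the eigenvectors of $C_0I-B$ gives
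$$
C_0-\EE v^*qv\le(1+Cs^{-c})(C_0-\tr B/n).
$$
Thus $\EE v^*qv\ge1-Cs^{-c}$. By polarization and interpolation,
\begin{equation}\label{eq:shell}
\EE\|q-I_r\|_F^{2p}\le Cs^{-c}.
\end{equation}

Put $\cN_p(s)=\EE\|T_p(s)\|_F^2$ and $\gamma=\xi^*\xi'$, where $\xi'$ comes from an independent copy of $Y$. Then $\EE\|\EE_Y(\xi\xi^*)^{\otimes p}\|_F^2=\EE|\gamma|^{2p}$, while the Gaussian tensor has squared norm at most $Cs^p$. Also $\EE|\gamma|^2\le Cs$ and $\EE|\gamma|^{4p-2}\le Cs^{4p-2}$. It follows that
\begin{equation}\label{eq:apriori}
\cN_p(s)\le Cs^{2p-1/2},\qquad \EE|\gamma|^{2p}\le2\cN_p(s)+Cs^p.
\end{equation}

\emph{Step 4: proof of (b).} The tensor $T=T_p(s)$ has $p$ factors in $V_s$ and $p$ in $\overline{V_s}$. We have $T_p(s-1)=\prod_{i\le2p}(1-\pi_i)T$, where $\pi_i$ projects factor $i$ onto $u$ or $\bar u$. In particular $\cN_p(s)$ is nondecreasing in $s$. The $\pi_i$ commute, so Bonferroni's inequality gives
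$$
\prod(1-\pi_i)\le1-\chi\sum\pi_i+\chi\sum_{i<j}\pi_i\pi_j.
$$
Let $V_s$ be good, and average over $u$. By \eqref{eq:drift}, $\EE\chi\|\pi_iT\|_F^2\ge(1-Cs^{-c})\|T\|_F^2/s$. Applying \eqref{eq:good} to each slice of $T$ in the factors $i,j$,
$$
\EE\chi\|\pi_i\pi_jT\|_F^2\le4s^{-2}\big(s^{1-\kappa/2}\|T\|_F^2+\|\Tr T\|_F^2\big).
$$
Here $\Tr$ contracts one factor $V_s$ with one factor $\overline{V_s}$, and the last term is absent if $i,j$ have the same type. Using either all $2p$ projections or only $p$ of the same type, we obtain, up to additive errors $O(n^{-D})$ for every $D$,
\begin{align}
\cN_p(s-1)&\le\Big(1-\frac{2p}s+\frac C{s^{1+c}}\Big)\cN_p(s)\notag\\
&\qquad+Cs^{-2}\,\EE\|\Tr T\|_F^2,\label{eq:rec1}\\
\cN_p(s-1)&\le\Big(1-\frac ps+\frac C{s^{1+c}}\Big)\cN_p(s).\label{eq:rec2}
\end{align}

By Wick's formula,
$$
\Tr T=sI_r\otimes T_{p-1}(s)+s\,\EE_Y\big[(q^T-I_r)\otimes(\xi\xi^*)^{\otimes(p-1)}\big]-T'.
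$$
The tensor $T'$ collects the pairings that do not match the two contracted factors, and $\|T'\|_F^2\le Cs^{p-1}$. By H\"older's inequality, \eqref{eq:shell} and \eqref{eq:apriori}, the expected squared norm of the middle term is at most
$$
s^2\big(\EE\|q-I_r\|_F^{2p}\big)^{1/p}\big(\EE|\gamma|^{2p}\big)^{1-1/p}\le Cs^{1-c}(\cN_p(s)+s^p).
$$

We now induct on $p$, starting from $T_0=0$ and $c_0=1/2$. For $s\le s_1=\lfloor n^{c_{p-1}}\rfloor$, the induction hypothesis turns \eqref{eq:rec1} into
$$
\cN_p(s-1)\le\Big(1-\frac{2p}s+\frac C{s^{1+c}}\Big)\cN_p(s)+Cs^{p-1-c}.
$$
Together with \eqref{eq:apriori} at $s_1$, this gives $\cN_p(s)\le C(s^{2p}s_1^{-1/2}+s^{p-c})$. At $s_2=\lfloor s_1^{1/(4p)}\rfloor$ we get $\cN_p(s_2)\le Cs_2^{p-c}$. Next, \eqref{eq:rec2} gives $\cN_p(s)\le Cs^ps_2^{-c}$ for $s\le s_2$. At $s_3=\lfloor s_2^{c/(2p)}\rfloor$ this is at most $Cs_2^{-c/2}$. Choosing $\varepsilon$ so small that $n^\varepsilon\le s_3$, and using monotonicity below $s_3$, proves (b).

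\emph{Step 5: proof of (a).} Take $Y=X$ and $s_*=\lfloor n^{c_2}\rfloor$. Outside an event of probability $n^{-c_2}$, we have $\|T_2(s_*)\|_F\le1$. Then $\Var(X^*BX)\le2\|B\|_F^2$ for all $B$ supported on $V_{s_*}$. By Chebyshev and Cauchy--Schwarz, \eqref{eq:drift} and hence \eqref{eq:onestep} hold for every subspace of $V_{s_*}$ whose dimension exceeds a constant. We may therefore continue \eqref{eq:deloc} down to that constant, and use monotonicity below it. The exceptional event contributes at most $Cn^{p\varepsilon-c_2/2}$, by Cauchy--Schwarz and \eqref{eq:deloc} at level $\lceil n^\varepsilon\rceil$. This is bounded for small $\varepsilon$.
\end{proof}

\emph{Oscillatory kernels.} The following lemma supplies \eqref{eq:A1} and \eqref{eq:A2} for both $G$ and $H$. Its first bound is a weak form of Bourgain's theorem on $\Lambda(p)$ sets \cite{Bou}.

\begin{lem}\label{lem:kernel}
Let $\cK(y,z)$ be a kernel on a product of unit cubes, with $|\cK|\le C$ and Lipschitz constant $n^{O(1)}$. Suppose that the operators on $L^2$ with kernels $\cK$ and $\cK^2$ have squared norm $\prec1/m$. Let $E_k=\cK(\cdot,z_k)$ with $z_k$ i.i.d.\ uniform, and $\kappa=\min(1,\delta-1)$. Then, uniformly in $a$ and $B$,
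\begin{gather*}
\Big\|\sum a_kE_k\Big\|_{2+2\kappa}+\Big\|\sum a_kE_k^2\Big\|_2\prec\|a\|,\\
\Big\|\sum_{k\ne l}B_{kl}\bar E_kE_l\Big\|_2^2+\Big\|\sum_{k\ne l}B_{kl}E_kE_l\Big\|_2^2\prec n^{1-\kappa}\|B\|_F^2.
\end{gather*}
\end{lem}

\begin{proof}
By interpolation, $\cK$ has squared norm $\prec m^{-2/p}$ from $L^{p'}$ to $L^2$. For $p=2+2\kappa$ we have $nm^{-2/p}\prec1$, so (F2) gives the bound on $\sum a_kE_k$. The same argument applies to $\cK^2$ with $p=2$.

For the second line, we must bound $\|\sum_{k\ne l}F_{kl}F_{kl}^*\|$, where $F_{kl}=\bar E_kE_l$ or $E_kE_l$. Averaging $\cK$ over a fine grid in $y$ reduces the dimension to $n^{O(1)}$, with an error $n^{-10}$ in each function. The sum over $k\ne l$ is four times the average, over subsets $J$, of the sum over $k\in J$, $l\notin J$.

Fix $J$ and condition on $(z_k)_{k\in J}$. Let $S$ be the sum over $k\in J$ of the rank-one operators generated by $\bar E_k$ (or $E_k$); by (F2), $\EE\|S\|\prec1$. The terms $\sum_{k\in J}F_{kl}F_{kl}^*$ are independent in $l$. Each is $S$ conjugated by multiplication by $E_l$, so has norm at most $C\|S\|$. Its mean has norm at most $Cn\|\EE E_lE_l^*\|\prec n/m$. By (F1), the expected norm of the whole sum is $\prec n^2/m+1\prec n^{1-\kappa}$.
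\end{proof}

\emph{Groups of unresolved nodes.} The kernel $g$ satisfies the hypotheses of Lemma \ref{lem:kernel}, by Plancherel's theorem. However, nearby nodes make its covariance nearly singular. We repair this locally, following the idea of the generalized Ingham inequalities \cite{BKL}.

Fix an integer $K>1/(\delta-1)$ and a large constant $R=R(K)$. A \emph{group} of transmitters is a maximal chain of points $mz_k$ with consecutive distances at most $R$. W.h.p.\ no interval of length $KR$ contains $K+1$ of these points, so groups have at most $K$ elements. In each group $J$, replace the functions $E_k=g(\cdot,z_k)$ by an orthonormal basis of their span in $L^2[0,1]$. Let $L_J$ be the matrix of this change of basis, with $L_J=1$ for a singleton, and let $L_z$ be the resulting block diagonal matrix. Define $L_y$ in the same way for the receivers, and set
$$
\widehat G=L_yGL_z^T,\qquad M=\widehat G^{-1},\qquad G^{-1}=L_z^TML_y.
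$$

For a group of two nodes $z,z+h$, with $\eta=mh$, we choose the normalized versions of $g(\cdot,z)\pm e^{i\pi\eta}g(\cdot,z+h)$. Then $L_J$ is a diagonal matrix with entries $(1\pm\frac{\sin\pi\eta}{\pi\eta})^{-1/2}$ times a unitary matrix. Put
$$
\rho=n^4/m^2,
$$
and call $t=n^2h$ the \emph{gap} of the pair. Then $\|L_J\|_F^2\le C\rho/t^2$. As $\eta\to0$, one diagonal entry stays bounded, and the other, which belongs to the difference, is
\begin{equation}\label{eq:pair}
(1+o(1))\sqrt{6\rho}/(\pi t).
\end{equation}

Write row $j$ of $GL_z^T$ as $f(y_j)^*$, and let $\Sigma=\int_0^1ff^*\,dy$.

\begin{lem}\label{lem:reg}
W.h.p.\ the configuration $z$ is \emph{regular}, meaning that the following hold.

(a) Groups have at most $K$ elements and all but $n^{1-c}$ indices are singletons; $cI\le\Sigma\le CI$ and $\|\Sigma-I\|_F^2\le n^{1-c}$; and $X=\Sigma^{-1/2}f(y)$ is admissible for uniform $y$.

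(b) On $[0,2]$, the vectors $f$ and $f'/m$ have bounded entries and second moment matrices of bounded norm. The empirical distribution function of the $z_k$ is within $n^{-1/3}$ of the uniform one.

Moreover, for $2\le j\le K$,
\begin{equation}\label{eq:weights}
\sum_{|J|=j}\|L_J\|_F^2\prec\rho\,(n/m)^{2j-4}.
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Let $F_i$ belong to the span of the $i$th group. If two groups are at distance $\Delta$, then $\int\varphi F_i\bar F_j$ is unchanged when we subtract from $\varphi$ its smooth truncation to frequencies in $(-\Delta,\Delta)$. Since $\hat\varphi$ is a Schwartz function, (F3) bounds this integral by $C_K\Delta^{-2}\|F_i\|_2\|F_j\|_2$. Also $\Delta\ge R|i-j|$, and $\int\varphi|F_i|^2\ge c_K\|F_i\|_2^2$ by (F3). For $R$ large, Schur's test gives $\|\sum F_i\|_2^2\ge c\sum\|F_i\|_2^2$, that is, $\Sigma\ge cI$.

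Write $f_k=\bar E_k\,b_k$. The function $b_k$ has frequencies in $[-KR,KR]$, and $|b_k(y)|\le C(1+|y|)^K$. On such functions, differentiation is convolution with a fixed Schwartz function. Hence $|b_k^{(j)}(0)|\le C^{j+1}$, and
\begin{equation}\label{eq:expand}
f(y)=\sum_{j\ge0}y^jD_j\bar E(y),\qquad\|D_j\|\le C^{j+1}/j!,
\end{equation}
with $D_j$ diagonal. Each unit interval contains at most $K$ frequencies, so the large sieve inequality gives $\|\sum a_kE_k\|_{L^2[0,2]}\le C\|a\|$. With \eqref{eq:expand}, this proves $\Sigma\le CI$ and the first half of (b). The second half is standard.

The expected number of non-singleton indices is $O(n^2/m)$, and so is $\EE\sum_{k\ne l}|\langle E_k,E_l\rangle|^2$. Each row of $\Sigma$ has bounded norm, so $\|\Sigma-I\|_F^2\prec n^{1-\kappa}$.

By \eqref{eq:expand} and the triangle inequality, the bounds of Lemma \ref{lem:kernel} pass from $E$ to $f$. The diagonal part of $f^*Bf$ is constant on singletons, and the other indices contribute $\prec n^{(1-\kappa)/2}\|B\|_F$. So \eqref{eq:A1} and \eqref{eq:A2} hold for $f$, and hence for $X$. Hyperplanes have no mass because $f$ is analytic and $\Sigma$ is invertible.

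Finally, suppose that $\sum_{k\in J}a_kE_k$ has unit norm. Apply to it the differential operator of order $|J|-1$ that annihilates all $E_l$ with $l\in J\setminus\{k\}$. The derivative bounds above give
$$
|a_k|\le C\prod_{l\in J\setminus\{k\}}|mz_k-mz_l|^{-1}.
$$
For $\theta<1/2$, subadditivity of $t\mapsto t^\theta$ shows that the left side of \eqref{eq:weights} has $\theta$th moment at most $C_\theta n^j/m^{j-1}$. Markov's inequality, with $\theta$ close to $1/2$, gives \eqref{eq:weights}.
\end{proof}

The same holds with $y$ and $z$ exchanged. In the definition of regularity, we fix a sequence $\varepsilon_n\to0$ slowly enough that the bounds $\prec$ hold w.h.p.\ with the factor $n^{\varepsilon_n}$. Proposition \ref{prop:null} then applies uniformly over regular configurations.

\smallskip
\emph{The inverse of $\widehat G$.} Fix $s$ and a regular $z$. Let $y_{s+1},\dots,y_n$ be i.i.d.\ uniform, and let $N$ be $\Sigma^{-1/2}$ times an orthonormal basis of $V_s$. Thus the columns of $N$ span the vectors annihilated by the $f(y_j)^*$, $j>s$. Let $\Xi$ be the product of the first $s$ rows of $\widehat G$ with $N$. When $\{1,\dots,s\}$ is a union of groups,
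\begin{equation}\label{eq:cols}
\text{the first $s$ columns of $M$ are }N\Xi^{-1}.
\end{equation}
We consider two laws for the first $s$ receivers. Either they are i.i.d.\ uniform, or $\delta<3/2$ and they form $s/2$ \emph{planted pairs} $(y,y+t/n^2)$, with independent uniform $y$'s and prescribed gaps $t$ in a compact subset of $(0,\infty)$. In both cases, w.h.p.\ these singletons or pairs are groups.

\begin{lem}\label{lem:gauss}
In both cases $N^*N\to I$ in probability. Conditionally on $y_{s+1},\dots,y_n$, the matrix $\Xi$ and the matrix formed by $s$ uniformly sampled rows of $\sqrt nN$ converge in law to independent Ginibre matrices, up to multiplication of rows by phases. This conditional convergence holds in probability.
\end{lem}

\begin{proof}
By Lemma \ref{lem:reg}(a), $\sqrt n\,\Sigma^{-1/2}e_k$ with $k$ uniform is a probe, as is $X$.

A planted pair gives two rows of $\widehat G$; call their adjoint $Y_0$. Up to bounded coefficients, its columns are combinations of $f(y)$, $f(y+t/n^2)$ and the average of $f'/m$ between these points. By Lemma \ref{lem:reg}(b), $Y_0$ has bounded entries and $\EE Y_0Y_0^*\le CI$. At a singleton $k$, the two rows have entries $g(y,z_k)\varphi_\pm(z_k)$, where $\varphi_\pm$ are orthonormal in $L^2[0,1]$ and have bounded derivatives. Hence $Y_0^*Y_0/n=I_2+O(n^{-c})$. Since $\EE\|(\Sigma^{-1/2}-I)Y_0\|^2\le C\|\Sigma-I\|_F^2$, the matrix $\Sigma^{-1/2}Y_0$ is a probe.

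The first claim is Proposition \ref{prop:null}(b) with $p=1$ for the coordinate probe. For the second, multiply each probe by an independent uniform phase. Its unbalanced moments then vanish, and by Proposition \ref{prop:null}(b) the others converge to the Gaussian ones, which determine the law.
\end{proof}

We return to i.i.d.\ nodes. Let $M_j$ and $M^k$ denote the columns and rows of $M$. For a set $J$ of receivers, let $\phi(J,k)$ be the maximum of $n|v_k|^2$ over unit vectors $v$ with $f(y_j)^*v=0$ for all $j\notin J$. It does not depend on the positions of the receivers in $J$. Define $\phi'(J,j)$ symmetrically, for a set $J$ of transmitters. If $J$ is the group of $j$, then
\begin{equation}\label{eq:phi}
n|M_{kj}|^2\le\phi(J,k)\|M_j\|^2,
\end{equation}
and similarly for rows. Proposition \ref{prop:null}(a), applied to $\Sigma^{-1/2}e_k$, gives for regular $z$ and $|J|\le K$
\begin{equation}\label{eq:phimom}
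\EE[\phi(J,k)^p\mid z]\le C_p.
\end{equation}

\begin{lem}\label{lem:M}
The variable $n/\|M\|^2$ converges in law to an exponential variable of mean one, $\|M\|_F^2/n$ is tight, and $\max_{k,j}|M_{kj}|^2\prec1/n$. Moreover, w.h.p., for all $j$,
\begin{equation}\label{eq:colnorm}
\|M_j\|^2\le C\,\frac{\|M\|_F^2}n\,(1+\psi_j^{1/2}),
\end{equation}
where $\psi_j=\frac1n\sum_k\phi'(\{k\},j)^2$.
\end{lem}

\begin{proof}
By \eqref{eq:phimom} and a union bound over all $|J|\le K$, we have $|M_{kj}|^2\prec\|M_j\|^2/n$ and $|M_{kj}|^2\prec\|M^k\|^2/n$, uniformly in $k,j$. Summing the second bound over $k$ and inserting it in the first gives
\begin{equation}\label{eq:entry}
\max_{k,j}|M_{kj}|^2\prec\|M\|_F^2/n^2.
\end{equation}

Apply Proposition \ref{prop:null}(b) with $s=1$, $p=2$ and the coordinate probe. Except with probability $n^{-c}$, the unit vector $v$ orthogonal to all $f(y_i)$, $i\ne j$, satisfies $n\|v\|_4^4\le C$. So w.h.p.\ all but $n^{1-c}$ columns satisfy $\|M_j\|_4^2\le Cn^{-1/2}\|M_j\|^2$. By \eqref{eq:entry}, the other columns contribute at most $\|M\|_F^2/n$ to each $\|M^k\|^2$. Minkowski's inequality then gives $(\sum_k\|M^k\|^4)^{1/2}\le Cn^{-1/2}\|M\|_F^2$. By symmetry, w.h.p.
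\begin{equation}\label{eq:l4}
\sum_k\|M^k\|^4+\sum_j\|M_j\|^4\le C\|M\|_F^4/n.
\end{equation}
To get \eqref{eq:colnorm}, sum $|M_{kj}|^2\le\phi'(\{k\},j)\|M^k\|^2/n$ over singletons $k$ and use Cauchy--Schwarz with \eqref{eq:l4}. The remaining $k$ are covered by \eqref{eq:entry}.

We now sample the inverse, as in \cite{TV}. Let $M_*$ consist of $s$ columns of $M$ chosen independently and uniformly. By \eqref{eq:l4}, the expectation over this choice satisfies
$$
\EE\Big\|\frac nsM_*M_*^*-MM^*\Big\|_F^2\le\frac ns\sum_j\|M_j\|^4\le\frac Cs\|M\|_F^4,
$$
and the same bound holds for the difference of the traces. For fixed $s$, exchangeability, \eqref{eq:cols} and Lemma \ref{lem:gauss} show that the singular values of $M_*$ converge in law to those of $\Gamma_s^{-1}$.

Each squared column norm of $\Gamma_s^{-1}$ is the reciprocal of an exponential variable. Truncating these at $s^2$ shows that $\|\Gamma_s^{-1}\|_F^2\le s\log^2s$ with probability $1-O(1/\log s)$. Therefore, with probability tending to one as $n\to\infty$ and then $s\to\infty$,
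$$
\frac{\|M\|_F^2}n\le3\log^2s,\qquad\Big|\frac{\|M\|^2}n-\frac{\|M_*\|^2}s\Big|\le\frac{3\log^2s}{s^{1/4}}.
$$
The first inequality gives tightness, and the bound on the entries then follows from \eqref{eq:entry}. The second and (F4) give the limit law.
\end{proof}

\emph{The closest pairs.} Let $1<\delta<3/2$ and fix $\ell$. Let $t_1<\dots<t_\ell$ and $t_1'<\dots<t_\ell'$ be the smallest gaps among the transmitters and among the receivers. Let $\widetilde M_{ab}$ be the entry of $\sqrt nM$ indexed by the differences of the $a$th transmitting pair and the $b$th receiving pair.

\begin{lem}\label{lem:pairs}
Up to multiplication of the rows and columns of $\widetilde M$ by phases, $(t_a,t'_b,\widetilde M_{ab})_{a,b\le\ell}$ converges in law to $(\tau_a,\tau'_b,Z_{ab})_{a,b\le\ell}$.
\end{lem}

\begin{proof}
Put $s=2\ell$. Give the labels $1,\dots,s$ to the $\ell$ closest receiving pairs, and assign the other labels at random. Up to $o(1)$ in total variation, the law of $y$ is then as follows. Give $t_1'<\dots<t_\ell'$ Lebesgue measure, plant pairs with these gaps, take $y_{s+1},\dots,y_n$ i.i.d., and restrict to the event $\mathcal E'$ that no two of the latter are within $t'_\ell/n^2$.

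Indeed, there are $(1+o(1))n^{2\ell}$ choices of labels, and the change of variables has Jacobian $n^{-2\ell}$. For bounded $t'_\ell$, w.h.p.\ the planted pairs lie in $[0,1]$, farther than $R/m$ from each other and from all other nodes. Finally,
$$
\PP(\mathcal E')=\big(1-(n-s-1)t'_\ell/n^2\big)_+^{n-s}\to e^{-t'_\ell},
$$
which is the joint density of $\tau_1',\dots,\tau_\ell'$. Represent $z$ in the same way, with an event $\mathcal E$. We may restrict the gaps to compact sets. It suffices to show that the upper left $s\times s$ block $M_0$ of $\sqrt nM$ converges to $\Gamma_s\Gamma_s'^{-1}$, conditionally on the gaps and on $\mathcal E\cap\mathcal E'$.

First condition on $y$, which is regular w.h.p., and on $z_{s+1},\dots,z_n$. By the transposed form of \eqref{eq:cols}, $M_0^T=N_0'\Xi'^{-1}$, where $N_0'$ is determined by the conditioning. It is tight by Proposition \ref{prop:null}(a). By Lemma \ref{lem:gauss}, $\Xi'$ has the same conditional limit whether $z_1,\dots,z_s$ are planted or i.i.d. Both $\mathcal E$ and $\mathcal E'$ are determined by the conditioning, so we may replace the planted transmitters by i.i.d.\ ones.

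After this replacement, $\mathcal E$ differs by probability $o(1)$ from the event that no two of \emph{all} the $z_k$ are within $t_\ell/n^2$. This event is invariant under permutations. By exchangeability of the transmitters, we may therefore replace the first $s$ rows of $M$ by $s$ uniformly sampled rows. Now condition on $z$ and $y_{s+1},\dots,y_n$, which again determine both events. By \eqref{eq:cols} and Lemma \ref{lem:gauss}, $M_0$ converges to $\Gamma_s\Gamma_s'^{-1}$ up to phases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
We have $\lambda_n=\|G^{-1}\|^{-2}$. By Lemma \ref{lem:M}, the block of $G^{-1}$ indexed by groups $J,J'$ has squared Frobenius norm
\begin{equation}\label{eq:block}
\prec\|L_J\|_F^2\,\|L_{J'}\|_F^2/n,
\end{equation}
uniformly in $J,J'$. The block of $M$ obeys the same bound, since $\|L_J^{-1}\|^2\le K$. The two blocks agree for singletons, so \eqref{eq:weights} gives
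$$
\|G^{-1}-M\|_F^2\prec\rho+\rho^2/n.
$$
If $\delta>3/2$, then $\rho\le n^{1-c}$, and (c) follows from Lemma \ref{lem:M}. If $\delta=3/2$, we get $\|G^{-1}\|^2\prec n$. Together with $\|M\|\le K\|G^{-1}\|$, this proves (b).

Let now $\delta<3/2$, so that $\rho\ge n^{1+c}$. By \eqref{eq:weights} and \eqref{eq:block}, the blocks for which $J$ or $J'$ is not a pair contribute $o(\rho^2/n)$ to $\|G^{-1}\|_F^2$. By \eqref{eq:phi} and \eqref{eq:colnorm}, the block of two pairs $J,J'$ with gaps $t,t'$ contributes at most
$$
C\,\frac{\rho^2}n\cdot\frac{\|M\|_F^2}n\cdot\frac1{t^2t'^2}\sum_{k\in J,\,j\in J'}\big(1+\psi_j+\phi(J',k)^2\big).
$$
Let $\Omega_T$ be the sum of the last two factors over all $J,J'$ with $\max(t,t')>T$. We claim that $\Omega_T\to0$ in probability as $n\to\infty$ and then $T\to\infty$.

For any $t_0>0$, the sum of $t^{-2}$ over all pairs of indices with gap $t>t_0$ has expectation at most $1/t_0$. Also, all gaps on both sides exceed $t_0$ with probability at least $1-2t_0$, so we may restrict the sum to such gaps. Given a regular $z$, the variable $\phi(J',k)$ is independent of the gap of $J'$. By \eqref{eq:phimom}, the terms $1+\phi^2$ therefore have total expectation at most $C/(t_0T)$, on the event that $z$ is regular.

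The terms $\psi_j$ are bounded by two products of a sum over $J$ and a sum over $J'$. For regular $y$, we have $\EE[\psi_j\mid y]\le C$. So in each product, on that event, one factor has expectation $O(1/T)$ and the other $O(1/t_0)$. Markov's inequality proves the claim.

As $\ell\to\infty$, the $\ell$ closest pairs include all those with gap at most $T$, with probability tending to one. Within their blocks, \eqref{eq:pair} shows that only the entries indexed by two differences matter at the scale $\rho/\sqrt n$. The unitary factors of the $L_J$ do not affect norms. Since $\|M\|_F^2/n$ is tight, we obtain
$$
\frac{\pi^2\sqrt n}{6\rho}\,\|G^{-1}\|-\bigg\|\Big(\frac{\widetilde M_{ab}}{t_at'_b}\Big)_{a,b\le\ell}\bigg\|\longrightarrow0
$$
in probability, as $n\to\infty$ and then $\ell\to\infty$. By Lemma \ref{lem:pairs}, the second term converges in law to $W_\ell$. Taking one large $\ell$ shows that the first term is tight, and hence so is the family $(W_\ell)$. Thus $0<W_1\le W<\infty$, and the first term converges in law to $W$. As $n/\rho^2=m^4/n^7$, this is (a).
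\end{proof}

\section{Discussion}\label{sec:discuss}
We now compare $G$ with the exact channel. In $G$, only the transverse coordinate distinguishes two nodes. In $H$, the curvature of the wavefront also resolves their depth, at scale $1/(m\nu)$. This can separate the pairs responsible for Theorem \ref{thm:G}(a).

\begin{proof}[Proof of Theorem \ref{thm:H}]
Put $\zeta=1+\nu(x+w)$ and $u=y-z$. After removing phases from its rows and columns, $\sqrt{nP}\,H$ is sampled from the kernel
$$
\cK=\frac{(1+\nu)\,e^{2\pi im\Phi}}{\sqrt{\zeta^2+\nu^2u^2}},\qquad\Phi=\frac{u^2}{\zeta+\sqrt{\zeta^2+\nu^2u^2}}.
$$
Here $|\cK|=1+O(\nu)$, and $\Phi=u^2/(2\zeta)+O(\nu^2)$, together with its derivatives in $u$ and $\zeta$.

(a) Up to further phases, the entries differ from those of $G$ by $O(m\nu)$. The singular values therefore differ by $O(nm\nu)\le n^{-3/2+o(1)}$. By Theorem \ref{thm:G}, this is w.h.p.\ smaller than $\lambda_n(GG^*)^{1/2}$ by a power of $n$.

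(b) We verify the conclusion of Lemma \ref{lem:reg}(a), with every node its own group and $M$ the inverse of the sampled matrix. The proof of Lemma \ref{lem:M} uses only that conclusion, on both sides, and the i.i.d.\ case of Lemma \ref{lem:gauss}. It will therefore give the result. By symmetry it suffices to treat one side.

Fix $x$ and two transmitters $(w,z)$, $(w',z')$, and put $\Delta=|z-z'|+\nu|w-w'|$. Let $\Psi(y)$ be the difference of the two functions $\Phi$. Then
$$
\Psi'(y)=\alpha y+\beta+O(\nu^2\Delta),\qquad\Psi''(y)=\alpha+O(\nu^2\Delta),
$$
where $\alpha=1/\zeta-1/\zeta'$ and $\beta=z'/\zeta'-z/\zeta$. The quantity $|\alpha|+|\beta|$ is of order $\Delta$.

If $|\alpha|\le|\beta|/2$, integration by parts bounds the inner product in $y$ of the two kernels by $C/(m\Delta)$. This includes the case $w=w'$. Schur's test thus bounds the squared operator norm by $C\log m/m$ for each fixed $(x,w)$, and hence for the whole kernel. The same holds for $\cK^2$, so Lemma \ref{lem:kernel} applies.

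If $|\alpha|>|\beta|/2$, we use van der Corput's lemma instead. In all cases, the functions $E_k$ of Lemma \ref{lem:kernel} satisfy $|\langle E_k,E_l\rangle|\le C(m\Delta)^{-1/2}$. For two random transmitters,
$$
\PP(m\Delta\le n^c)\le\frac{Cn^{2c}}{m\max(1,m\nu)}.
$$
Since $\max(\delta,2\delta-\sigma)>2$, a union bound with $c$ small gives
\begin{equation}\label{eq:coh}
\EE\max_{k\ne l}|\langle E_k,E_l\rangle|^2\le Cn^{-c}.
\end{equation}

The diagonal of the Gram matrix $\Sigma$ is $1+O(\nu)$. Its off-diagonal part is four times the average over $J$ of its blocks $\Sigma_{J,J^c}$. Let $b_l$, $l\notin J$, be the columns of one such block. Condition on the nodes outside $J$, and apply (F1) to the diagonal matrices $\mathrm{diag}_l(|\langle E_k,E_l\rangle|^2)$, $k\in J$. With \eqref{eq:coh}, this gives $\EE\max_l\|b_l\|^2\prec n/m+n^{-c}$.

Next condition on the nodes in $J$. The $b_l$ are then independent, and
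$$
\Big\|\sum_l\EE b_lb_l^*\Big\|\le n\,\|\EE E_1E_1^*\|\,\Big\|\sum_{k\in J}E_kE_k^*\Big\|.
$$
By (F2), the right side has expectation $\prec n/m$. A second use of (F1) yields $\EE\|\Sigma_{J,J^c}\|^2\prec n/m+n^{-c}$. Hence $\|\Sigma-I\|\le n^{-c}$ w.h.p.

It remains to check admissibility. The diagonal part $\sum B_{kk}|E_k|^2$ has variance at most $C\nu^2n\|B\|_F^2$. With Lemma \ref{lem:kernel}, this gives \eqref{eq:A1} and \eqref{eq:A2} for $\kappa=\min(1,\delta-1,2\sigma)$. Hyperplanes have no mass by analyticity. This proves (b).

The last assertion combines (b) with Theorem \ref{thm:G}(a).
\end{proof}

For example, if $\delta=5/4$ and $\sigma=1/4$, the weakest mode of the exact channel has gain of order $n^{-1}$, while that of $G$ has gain of order $n^{-2}$. The approximation conjectured in \cite[Claim~2]{DLP} concerns $\log\det(I+GG^*)$, which is insensitive to such small eigenvalues, and we do not decide it here. Theorem \ref{thm:H} shows that it cannot be strengthened to a comparison of all eigenvalues within constant factors, or even within factors $n^{o(1)}$.

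\section{Conclusion and perspectives}
For $m=n^\delta$ with $\delta>1$, all $n$ modes of $G$ become usable at polynomial power. The power needed to bring the last one to unit SNR exceeds the normalization of \cite{DLP} by the factor $n^{o(1)}\max(n,n^7/m^4)$. Below $m=n^{3/2}$, this cost is set by the closest pairs of transmitters and receivers, acting together.

Several cases are left open.

- For $G$, we have not identified the limit law in the window where $m$ has order $n^{3/2}$, nor treated $\delta=1$. At $\delta=1$ the groups no longer have bounded size, as for the random Vandermonde matrices of \cite{TW}.

- For $H$, we have not treated $\sigma=0$, nor the region where both $\sigma<\delta+5/2$ and $\max(\delta,2\delta-\sigma)\le2$. Part of the difficulty there is that nodes may be unresolved in two coordinates at once, which calls for a two-dimensional version of Lemma \ref{lem:reg}.

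\end{document}
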